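\documentclass[notitlepage,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gb}{\overline{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{A hierarchy of dividend barriers for $n$ insurance branches sharing claims with a log-convex tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study De Finetti's problem for $n$ branches of an insurance company which share compound Poisson claims in fixed proportions and pay dividends until one of them is ruined. For every $n$ and every continuous claim distribution with log-convex tail, we prove that the optimal strategies obey a hierarchy of $n$ monotone Lipschitz barriers, ordered by profitability. No branch stays above its barrier, and between claims a branch is exactly reflected at its barrier once all the more profitable ones have reached theirs. In the absence of claims the surplus arrives in bounded time at a target which does not depend on the initial surplus. A branch may also pay out of turn, and these payments need not follow any barrier: for each $n\geq3$ we give models with exponential claims and positive safety loadings in which no strategy of barrier type is optimal.
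\end{abstract}

\section{Introduction}

The Cram\'er--Lundberg model describes the surplus of an insurer by
\begin{equation}
X(t)=x+ct-S(t),\qquad S(t)=\sum_{j=1}^{N_t}U_j, \label{CL}
\end{equation}
where $N_t$ is a Poisson process with intensity $\lambda$ and the claims $U_j$ are i.i.d.\ with distribution $G$, independent of $N_t$. De Finetti \cite{Fin} proposed to maximize the expected discounted dividends paid before ruin. Gerber \cite{Ger} proved that the maximum is attained by a band strategy, and by a single barrier if the claims are exponential. In general several bands are needed, see Azcue and Muler \cite{AM05}. Loeffen \cite{Loe} and Kyprianou et al.\ \cite{KRS} enlarged the class of claims for which one barrier is enough, and Loeffen and Renaud \cite{LR} showed that it contains all distributions with log-convex tail. These three results rest on convexity properties of scale functions.

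Much less is known when there are several surpluses. The basic multidimensional model, due to Avram et al.\ \cite{APP}, has two branches which pay fixed proportions of each claim. Czarna and Palmowski \cite{CP} evaluated particular dividend strategies in it. Azcue, Muler and Palmowski \cite{AMP} characterized its optimal value function as the smallest viscosity supersolution of the Hamilton--Jacobi--Bellman equation. They found the optimal strategy for equally profitable branches, where the problem is one-dimensional. Otherwise they reduced the problem to a cone, in which they left the structure of the optimal strategy open and computed it numerically. Azcue and Muler \cite{AM21} give the viscosity characterization and a convergent numerical scheme for $n$ companies. Related problems are treated by Albrecher et al.\ \cite{AAM} for two collaborating companies, by Strietzel and Heinrich \cite{SH} for simultaneous ruin, and by Jin et al.\ \cite{JLYY} for a group whose value function is a sum of functions of one variable.

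The question raised in \cite{AAM,AMP} is what takes the place of the optimal barrier in higher dimensions. In this paper we address it for the model of \cite{AMP} with any number $n$ of branches, numbered from the most to the least profitable. Our main result, Theorem \ref{main}, assumes that the claims have a log-convex tail. It gives a triangular system of barriers
\[
a_1(y_2,\dots,y_n),\quad a_2(y_3,\dots,y_n),\quad\dots,\quad a_{n-1}(y_n),\quad a_n,
\]
where $y_i$ is the current surplus of branch $i$ divided by its share of the claims. The barriers are non-decreasing and $1$-Lipschitz, and no branch stays above its barrier. The first branch is always reflected at $a_1$. Once branches $1,\dots,k-1$ are on their barriers, they remain there until the next claim, and branch $k$ pays nothing until it meets $a_k$. So, if no claim arrives, the surplus passes from a hypersurface to a surface of codimension two, and so on (possibly several steps at once), down to a single point. For $n=1$ this is the compound Poisson case of the theorem of Loeffen and Renaud. For $n=2$ it gives the curve and its end point observed numerically in \cite[Section 6.1]{AMP}. We know of no earlier result of this kind for $n\geq3$.

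The barriers do not describe all the payments, because a branch may pay below its barrier while a more profitable branch is still below its own. Our second result, Theorem \ref{counter}, shows that this limitation is real. For every $n\geq3$ there are models with exponential claims in which the last branch must pay a lump sum when its surplus is moderate, and must not do so at a larger surplus, the other surpluses being the same. This happens, for small discount rates, in an explicit open set of parameters where the last branch has a negative safety loading. It also happens for some parameters with all loadings positive. Hence the literal extension of Gerber's theorem, with one surplus-dependent barrier per branch, is false.

We use neither scale functions nor concavity. As usual for piecewise deterministic processes (see Davis \cite{Dav}), we reduce the problem to a deterministic one between claims; Miao \cite{Miao} has recently used the same reduction for a one-dimensional renewal model. We then observe that the value function is supermodular, so the lattice arguments of Topkis \cite{Top} apply. The main new step is Proposition \ref{key}: a first-order condition at one point forces every optimal strategy to stay below a moving cap through that point.

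The paper is organized as follows. Section \ref{sec:model} states the problem. In Section \ref{sec:value} we prove supermodularity and construct an optimal strategy for any continuous claim distribution. Section \ref{sec:strategy} contains the main theorem, Section \ref{sec:counter} the counterexamples, and Section \ref{sec:examples} two examples, including a formula for the value of a merger.

\section{Model}\label{sec:model}

Let $S$ be as in (\ref{CL}), with $G$ continuous and $G(0)=0$. We write $\Gb=1-G$, $U$ for a generic claim, $T_1<T_2<\cdots$ for the claim times and $T_0=0$. There are $n\geq1$ branches. Branch $i$ has initial surplus $x_i\geq0$, collects premiums at rate $c_i>0$ and pays the fraction $b_i>0$ of each claim, where $b_1+\dots+b_n=1$. We measure its surplus and dividends in units of $b_i$. So we put $y_i=x_i/b_i$ and $p_i=c_i/b_i$, and we number the branches in such a way that
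\[
p_1\geq p_2\geq\dots\geq p_n>p_{n+1}:=0 .
\]
The total premium rate is $c=b\cdot p$.

Let $\R_+=[0,\infty)$. Inequalities between vectors and the operations $\wedge$, $\vee$, $(\cdot)^+$ are taken coordinatewise. We denote by $\one_I$ the indicator vector of $I\subset\{1,\dots,n\}$, and we put $\one=(1,\dots,1)$ and $m(y)=\min_iy_i$.

A dividend strategy is a non-decreasing, left-continuous process $D=(D_1,\dots,D_n)$ with $D(0)=0$, adapted to the completed filtration $(\mathcal F_t)$ of $S$. The controlled surplus is
\[
Y(t)=y+pt-S(t)\one-D(t),
\]
and the ruin time $\tau$ is the first claim time at which $Y\notin\R_+^n$. The strategy is \emph{admissible} if $Y(t)\in\R_+^n$ for all $t<\tau$; we then write $D\in\Pi_y$. Given a discount rate $q>0$, we define
\[
V_D(y)=E\int_{[0,\tau)}e^{-qt}\,b\cdot dD(t),\qquad V(y)=\sup_{D\in\Pi_y}V_D(y)
\]
for $y\in\R_+^n$, and $V=0$ outside $\R_+^n$. For $n=2$ this is the problem of \cite{AMP}. A family $\pi=\{D^y\in\Pi_y:y\in\R^n_+\}$ is an \emph{optimal strategy} if $V_{D^y}(y)=V(y)$ for all $y$. Throughout,
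\[
\rho=q+\lambda,\qquad \Phi(y)=V(y)-b\cdot y\quad(y\in\R_+^n).
\]

\begin{definition}\label{barriertype}
The family $\pi$ is of barrier type if, whenever a branch $i$ pays a lump sum at time zero from the initial surplus $y$, it also does so from $y+s\one_{\{i\}}$ for all $s>0$.
\end{definition}

This is a weak requirement. It holds if each branch pays the excess over an arbitrary function of the initial surpluses of the others. It also holds if the surplus $x$ after the initial payment is the unique solution of a system $x_i=y_i\wedge f_i((x_j)_{j\neq i})$, $1\leq i\leq n$, since a solution with $x_i<y_i$ remains a solution when $y_i$ increases.

\section{Properties of the optimal value function}\label{sec:value}

In this section we reduce the problem to a deterministic one. Recall that $f$ is \emph{supermodular} if $f(x\vee x')+f(x\wedge x')\geq f(x)+f(x')$ for all $x,x'$.

Let $\PP(y)$ be the set of right-continuous $\xi:\R_+\to\R_+^n$ such that $\xi(0)\leq y$ and $\xi(t)-pt$ is non-increasing. These are the paths that the surplus can follow from $y$ while no claim arrives, the dividends paid during $[0,t]$ being $y+pt-\xi(t)$. Put
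\[
J_f(\xi)=\int_0^\infty e^{-\rho t}f(\xi(t))\,dt .
\]
If $\xi\in\PP(y)$ and $\zeta\in\PP(y')$, then $\xi\vee\zeta\in\PP(y\vee y')$ and $\xi\wedge\zeta\in\PP(y\wedge y')$, and for supermodular $f$
\begin{equation}
J_f(\xi\vee\zeta)+J_f(\xi\wedge\zeta)\geq J_f(\xi)+J_f(\zeta). \label{lattice}
\end{equation}

\begin{lemma}\label{paths}
Let $f$ be continuous and supermodular on $\R_+^n$, with at most linear growth. Then $J_f$ has a least maximizer $\underline\xi^y$ and a greatest maximizer $\overline\xi^y$ on $\PP(y)$, and both are non-decreasing in $t$. The maximum is continuous in $y$, and $\underline\xi^y(t)$ is non-decreasing and lower semicontinuous in $y$.
\end{lemma}

\begin{proof}
We first find one non-decreasing maximizer. For $h>0$, consider the sequences $(x^j)_{j\geq0}$ in $\R_+^n$ with $x^0\leq y$ and $x^{j+1}\leq x^j+hp$. They form a compact set in the product topology. Among those which maximize $\sum_je^{-\rho jh}f(x^j)$, take one which minimizes $\sum_je^{-\rho jh}\,b\cdot x^j$. Suppose that $x^0\leq\dots\leq x^{j-1}$ but $x^{j-1}\not\leq x^j$. For $l<j$ the constraints allow us to replace $x^j$ by $x^j\vee x^l$. So $f(x^j\vee x^l)\leq f(x^j)$, and therefore $f(x^j\wedge x^l)\geq f(x^l)$. Replacing $x^l$ by $x^j\wedge x^l$ for all $l<j$ respects the constraints and gives a smaller maximizer, a contradiction.

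Hence the sequence is non-decreasing, and its linear interpolation at the times $jh$ is a non-decreasing element of $\PP(y)$. Such paths are uniformly Lipschitz, so along some sequence $h\to0$ they converge locally uniformly to a non-decreasing $\xi\in\PP(y)$. Any $\zeta\in\PP(y)$ is continuous off a countable set, and $(\zeta(jh))_j$ satisfies the constraints. Dominated convergence of the Riemann sums gives $J_f(\zeta)\leq J_f(\xi)$.

Now let $\xi_\eps$ be a non-decreasing maximizer for the function $f(x)-\eps\,b\cdot x$, $\eps>0$, and let $\zeta$ be any maximizer for $f$. By (\ref{lattice}), $J_f(\xi_\eps\wedge\zeta)\geq J_f(\xi_\eps)$, which forces $\xi_\eps\leq\zeta$. A limit point of $\xi_\eps$ as $\eps\to0$ is thus the least maximizer for $f$. The function $f(x)+\eps\,b\cdot x$ gives the greatest one in the same way.

If $\max_i|y_i-y'_i|\leq\eps$ and $\xi\in\PP(y)$, then $(\xi-\eps\one)^+\in\PP(y')$. The resulting change of $J_f$ tends to zero with $\eps$, uniformly in $\xi$ for bounded $y$, so the maximum is continuous. Consequently, if $y^l\to y$, every limit point of $\underline\xi^{y^l}$ is a maximizer on $\PP(y)$, which gives the lower semicontinuity. Finally, if $y\leq y'$, then $\underline\xi^y\wedge\underline\xi^{y'}$ is a maximizer on $\PP(y)$ by (\ref{lattice}), so $\underline\xi^y\leq\underline\xi^{y'}$.
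\end{proof}

Let $\mathcal S$ be the set of continuous, non-decreasing, supermodular functions $\varphi:\R_+^n\to[c/\rho,c/q]$. For $\varphi\in\mathcal S$ put $v_\varphi(x)=b\cdot x+\varphi(x)$ on $\R_+^n$ and $v_\varphi=0$ elsewhere. This function is non-decreasing on $\R^n$. It is also supermodular there: if $x\notin\R_+^n$, then $x\wedge x'\notin\R_+^n$ and the inequality reduces to $v_\varphi(x\vee x')\geq v_\varphi(x')$. Therefore
\begin{equation}
R_\varphi(y):=c-\rho\,b\cdot y+\lambda E\,v_\varphi(y-U\one),\qquad y\in\R_+^n, \label{defR}
\end{equation}
is supermodular. It is continuous because $G$ is, and
\begin{equation}
c-\rho\,b\cdot y\leq R_\varphi(y)\leq\rho c/q-q\,b\cdot y, \label{boundsR}
\end{equation}
with equality on the left when $m(y)=0$.

A predictable process coincides on $(T_j,T_{j+1}]$ with an $\mathcal F_{T_j}$-measurable function of time, see \cite[Appendix A2]{Bre}. So an admissible strategy determines, on $\{T_j<\tau\}$, an $\mathcal F_{T_j}$-measurable path $\xi^{(j)}\in\PP(Y(T_j))$ such that $Y((T_j+t)+)=\xi^{(j)}(t)$ for $0\leq t<T_{j+1}-T_j$.

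\begin{proposition}\label{reduction}
The function $\Phi$ belongs to $\mathcal S$. With $R:=R_\Phi$ and $J:=J_R$,
\[
\Phi(y)=\max_{\xi\in\PP(y)}J(\xi).
\]
A strategy $D\in\Pi_y$ attains $V(y)$ if and only if, almost surely, $\xi^{(j)}$ maximizes $J$ on $\PP(Y(T_j))$ whenever $T_j<\tau$. In particular, the choice $\xi^{(j)}=\underline\xi^{Y(T_j)}$ defines an optimal strategy.
\end{proposition}

\begin{proof}
Let $\mathcal T\varphi(y)=\max_{\PP(y)}J_{R_\varphi}$. By Lemma \ref{paths}, (\ref{lattice}) and (\ref{boundsR}), $\mathcal T$ maps $\mathcal S$ into itself; the lower bound $c/\rho$ comes from the path $\xi=0$. It is a contraction with constant $\lambda/\rho$ in the uniform norm, so it has a fixed point $\varphi$. Let $D\in\Pi_y$. Since $T_{j+1}-T_j$ is exponential and independent of $\mathcal F_{T_j}$, integration by parts gives, on $\{T_j<\tau\}$,
\begin{multline*}
E\Big[\int_{[T_j,T_{j+1})}e^{-qt}\,b\cdot dD(t)+e^{-qT_{j+1}}v_\varphi(Y(T_{j+1}))\,\Big|\,\mathcal F_{T_j}\Big]\\
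=e^{-qT_j}\big(b\cdot Y(T_j)+J_{R_\varphi}(\xi^{(j)})\big).
\end{multline*}
We add these identities and use that $E[e^{-qT_j}(b\cdot y+cT_j+c/q)]\to0$. We obtain
\[
V_D(y)=v_\varphi(y)-\sum_{j\geq0}E\Big[e^{-qT_j}\big(\varphi(Y(T_j))-J_{R_\varphi}(\xi^{(j)})\big);\,T_j<\tau\Big].
\]
The terms of the sum are non-negative, and they all vanish exactly when the paths are maximizers. The least maximizer is a Borel function of the starting point by Lemma \ref{paths}, so it defines an admissible strategy. Hence $V=v_\varphi$.
\end{proof}

We call a maximizer of $J$ on $\PP(y)$ an \emph{optimal path from $y$}, and from now on $\underline\xi^y$ and $\overline\xi^y$ refer to $f=R$. To describe the optimal strategies is the same as to describe the optimal paths. If $\xi$ is an optimal path, then $\xi(s+\cdot)$ is an optimal path from $\xi(s)$. Since $\underline\xi^y$ is non-decreasing in time, the strategy constructed above pays lump sums only at time zero and immediately after claims.

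The next lemma is our tool for bounding optimal paths.

\begin{lemma}\label{trunc}
Let $P:\R_+^n\to\R_+^n$ satisfy $Py\leq y$, and $P\circ\xi\in\PP(Py)$ for all $\xi\in\PP(y)$. Put $\delta=\sup_y(\Phi(y)-\Phi(Py))$, and suppose that
\[
R(y)-R(Py)<\lambda\delta\quad\text{whenever }Py\neq y .
\]
Then $\delta=0$, and $P\circ\xi=\xi$ for every optimal path $\xi$.
\end{lemma}

\begin{proof}
We have $0\leq\delta\leq c/q$. If $\xi$ is optimal from $y$, then
\[
\Phi(y)-\Phi(Py)\leq J(\xi)-J(P\circ\xi)\leq\lambda\delta/\rho .
\]
Hence $\delta=0$, and $R(P\xi(t))>R(\xi(t))$ whenever $P\xi(t)\neq\xi(t)$. As $P\circ\xi\in\PP(y)$, the two paths agree almost everywhere, and everywhere by right-continuity.
\end{proof}

A first application extends the reduction to a cone of \cite[Section 4.1]{AMP}.

\begin{corollary}\label{convex}
Let $\theta$ be a probability vector with $\theta\cdot p\leq p_i$. Every optimal path satisfies $\xi_i\leq\theta\cdot\xi$. Thus $\xi_1\leq\dots\leq\xi_n$, and at each time the points $(p_i,\xi_i(t))$ lie on the graph of a convex non-increasing function.
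\end{corollary}

\begin{proof}
Let $P$ replace $y_i$ by $y_i\wedge(\theta\cdot y)$. It maps $\PP(y)$ into $\PP(Py)$, preserves $m(y)$ and commutes with translations along $\one$. So (\ref{defR}) gives $R(y)-R(Py)\leq-q\,b\cdot(y-Py)+\lambda\delta$, and Lemma \ref{trunc} applies.
\end{proof}

\section{Optimal strategy}\label{sec:strategy}

In this section we assume that
\begin{equation}
\Gb\text{ is positive and }\log\Gb\text{ is convex on }\R_+ . \tag{\textbf{L}}\label{LC}
\end{equation}
Examples are the exponential distributions and their mixtures, the Pareto distributions on $\R_+$, and the Weibull and gamma distributions with shape parameter at most one. No moment or net profit condition is needed.

We write $y=(y_{\leq k},y_{>k})\in\R^k\times\R^{n-k}$. For a vector $u$, let $|u|_+$ be the maximum of $0$ and the coordinates of $u$; it is $0$ for the empty vector.

\begin{theorem}\label{main}
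Assume \eqref{LC}. There are functions $a_k:\R_+^{n-k}\to\R_+$, $1\leq k\leq n$, non-decreasing and $1$-Lipschitz in the maximum norm ($a_n$ is a constant), with the following properties. Let
\[
\HH_k=\{y\in\R_+^n:\ y_i=a_i(y_{>i})\text{ for all }i\leq k\},
\]
so that $\R_+^n=\HH_0\supset\HH_1\supset\dots\supset\HH_n$, and $\HH_n$ consists of one point $y^*$. Let $\xi$ be any optimal path from any $y\in\R^n_+$, and let $1\leq k\leq n$.
\begin{enumerate}
\item[(a)] For all $t\geq0$, $\xi_k(t)\leq a_k(\xi_{>k}(t))$.
\item[(b)] If $\xi(s)\in\HH_k$, then $\xi(t)\in\HH_k$ for all $t\geq s$, and from time $s$ on each branch $i\leq k$ pays dividends at rate at least $p_i-p_{k+1}$.
\item[(c)] If branches $1,\dots,k$ all pay a lump sum at time $t$, then $\xi(t)\in\HH_k$. The same holds for almost every $t$ at which they all pay at a positive rate.
\item[(d)] If $\xi(s)\in\HH_{k-1}$, then
\[
\xi_k(t)=\min\{\xi_k(s)+p_k(t-s),\ a_k(\xi_{>k}(t))\}\qquad\text{for }t\geq s .
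\]
Moreover, $\xi_1(t)=\min\{y_1+p_1t,\ a_1(\xi_{>1}(t))\}$ for all $t\geq0$.
\item[(e)] We have $\xi(t)\leq y^*$ for all $t$, and $\xi(t)=y^*$ for $t\geq a_n/p_n$. If $y\geq y^*$, then $\xi\equiv y^*$. For all $y\in\R_+^n$,
\[
V(y)=V(y\wedge y^*)+b\cdot(y-y^*)^+ .
\]
\end{enumerate}
For each $w\in\R_+^{n-k}$, the point of $\HH_k$ whose last coordinates are $w$ is the unique maximizer of $R$ on $\{y\in\R_+^n:y_{>k}=w\}$.
\end{theorem}

In particular, $y^*$ is the only surplus at which it is optimal for all the branches to pay out their premiums until the next claim. All the branches pay an initial lump sum if and only if $y_i>y_i^*$ for all $i$. For $n=2$ this excludes the two-component pictures found numerically in \cite[Sections 6.2 and 6.3]{AMP}, where the claims do not satisfy \eqref{LC}.

\subsection{Critical points}

We say that $z\in\R_+^n$ is \emph{$k$-critical} if
\[
\liminf_{\eps\downarrow0}\frac{R(z+\eps\one_I)-R(z)}{\eps}\leq0\qquad\text{for every non-empty }I\subset\{1,\dots,k\}.
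\]
The function $\varphi=\Phi(\cdot\wedge z)$ belongs to $\mathcal S$. We denote the corresponding $v_\varphi$ and $R_\varphi$ by $v^z$ and $R^z$. Note that $R^z\leq R$ and $R^z(z)=R(z)$. Assumption \eqref{LC} enters only through the next lemma.

\begin{lemma}\label{decrease}
Let $z$ be $k$-critical, $s\geq0$, and $d\in\R_+^n\setminus\{0\}$ with $d_{>k}=0$. Then $R^z(z+s\one+d)<R^z(z+s\one)$.
\end{lemma}

\begin{proof}
By \eqref{LC}, $\Gb$ is strictly decreasing, $G$ has a density $g$ with $g/\Gb$ non-increasing, and $\Gb(r+t)/\Gb(r)$ is non-decreasing in $r$. Hence
\begin{equation}
g(r+t)\leq\frac{\Gb(r+t)}{\Gb(r)}\,g(r)\leq\frac{\Gb(\ell+t)}{\Gb(\ell)}\,g(r)\qquad(0<r\leq\ell,\ t\geq0). \label{dfr}
\end{equation}
Fix a non-empty $I\subset\{1,\dots,k\}$ and $0<\eps\leq c/\rho$. Put $b_I=b\cdot\one_I$, $\ell=m(z+\eps\one_I)$ and
\begin{align*}
f(r)&=v^z(z+\eps\one_I-r\one)-v^z(z-r\one)-\eps b_I,\\
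\Delta_{I,\eps}(t)&=R^z(z+t\one+\eps\one_I)-R^z(z+t\one).
\end{align*}
For $r\leq0$ we have $f(r)=0$, because both arguments of $v^z$ are above $z$. For $0<r\leq m(z)$ we have $f(r)\geq0$, because $\Phi$ is non-decreasing. For $m(z)<r\leq\ell$ we have $f(r)\geq c/\rho-\eps\geq0$. For $r>\ell$ we have $f(r)=-\eps b_I$. So, by (\ref{defR}), for $t\geq0$,
\[
\Delta_{I,\eps}(t)+q\eps b_I=\lambda Ef(U-t)=\lambda\int_0^\ell f(r)g(r+t)\,dr-\lambda\eps b_I\Gb(\ell+t),
\]
and (\ref{dfr}) yields
\[
\Delta_{I,\eps}(t)+q\eps b_I\leq\frac{\Gb(\ell+t)}{\Gb(\ell)}\big(\Delta_{I,\eps}(0)+q\eps b_I\big).
\]
Now $\Delta_{I,\eps}(0)\leq R(z+\eps\one_I)-R(z)$, the point $z$ is $k$-critical, and $\ell\to m(z)$ as $\eps\to0$. Therefore, for $t>0$,
\begin{equation}
\liminf_{\eps\downarrow0}\frac{\Delta_{I,\eps}(t)}{\eps}\leq-qb_I\Big(1-\frac{\Gb(m(z)+t)}{\Gb(m(z))}\Big)<0. \label{dini}
\end{equation}

We join the two points of the statement by $x(u)=z+s\one+(d\wedge u\one)$, $0\leq u\leq|d|_+$. Let $0<u<|d|_+$ and $I=\{i:d_i>u\}$, a non-empty subset of $\{1,\dots,k\}$. For small $\eps$ we have $x(u+\eps)=x(u)+\eps\one_I$. Also $x(u)\leq z+(s+u)\one$, with equality in the coordinates of $I$. Supermodularity of $R^z$ then gives
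\[
R^z(x(u+\eps))-R^z(x(u))\leq\Delta_{I,\eps}(s+u).
\]
By (\ref{dini}), the continuous function $R^z(x(u))$ has a negative lower right Dini derivative at every interior point. Hence it is strictly decreasing.
\end{proof}

We now pass from $R^z$ to $R$. This is where the order of the premium rates is used.

\begin{proposition}\label{key}
Let $z$ be $k$-critical and put
\[
Py=y\wedge\big(z+|y_{>k}-z_{>k}|_+\,\one\big).
\]
Then $\Phi\circ P=\Phi$, we have $R(y)<R(Py)$ whenever $Py\neq y$, and $P\circ\xi=\xi$ for every optimal path $\xi$.
\end{proposition}

\begin{proof}
We check the hypotheses of Lemma \ref{trunc}. The map $P$ is continuous and non-decreasing, and it leaves $y_{>k}$ unchanged. Along $\xi\in\PP(y)$, the function $|\xi_{>k}(t)-z_{>k}|_+-p_{k+1}t$ is non-increasing. Since $p_i\geq p_{k+1}$ for $i\leq k$, we get $P\circ\xi\in\PP(Py)$.

Let $\delta=\sup(\Phi-\Phi\circ P)$ and take $y$ with $Py\neq y$. Put $s=|y_{>k}-z_{>k}|_+$, $x=z+s\one$ and $d=(y-x)^+$. Then $d\neq0$, $d_{>k}=0$, $y\wedge x=Py$ and $y\vee x=x+d$. By supermodularity,
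\begin{equation}
R(y)-R(Py)\leq R(x+d)-R(x). \label{step1}
\end{equation}
Let $Q=V-v^z$. So $Q(u)=\Phi(u)-\Phi(u\wedge z)\geq0$ on $\R_+^n$, $Q=0$ elsewhere, and $R-R^z=\lambda EQ(\cdot-U\one)$. We claim that
\begin{equation}
Q(x+d-\alpha\one)-Q(x-\alpha\one)\leq\delta\qquad\text{for all }\alpha\geq0. \label{step2}
\end{equation}
Put $u=x+d-\alpha\one$. We may assume $u\in\R_+^n$, and then $|u_{>k}-z_{>k}|_+=(s-\alpha)^+$. If $\alpha\geq s$, then $Pu=u\wedge z$, so $Q(u)\leq\delta$. If $\alpha<s$, then $u\geq Pu=x-\alpha\one\geq z$, so the left side of (\ref{step2}) equals $\Phi(u)-\Phi(Pu)\leq\delta$. This proves the claim. From (\ref{step1}), (\ref{step2}) and Lemma \ref{decrease},
\[
R(y)-R(Py)\leq R^z(x+d)-R^z(x)+\lambda\delta<\lambda\delta .
\]
Lemma \ref{trunc} gives $\delta=0$ and the three assertions.
\end{proof}

\subsection{The barriers}

\begin{corollary}\label{beta}
For each $w\in\R_+^{n-k}$ the function $R(\cdot,w)$ has a unique maximizer $\beta^k(w)$ on $\R_+^k$, and
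\begin{equation}
\beta^k_i(w')\leq\beta^k_i(w)+|w'-w|_+\qquad(i\leq k). \label{lip}
\end{equation}
Every $k$-critical point satisfies $z_{\leq k}\geq\beta^k(z_{>k})$, and every optimal path satisfies $\xi_{\leq k}(t)\leq\beta^k(\xi_{>k}(t))$ for all $t\geq0$.
\end{corollary}

\begin{proof}
Maximizers exist by (\ref{boundsR}), and they give $k$-critical points. Let $z$ be $k$-critical and let $y_{\leq k}$ maximize $R(\cdot,y_{>k})$. The map $P$ of Proposition \ref{key} preserves $y_{>k}$, so $R(Py)\leq R(y)$, and therefore $Py=y$. That is,
\[
y_i\leq z_i+|y_{>k}-z_{>k}|_+\qquad(i\leq k).
\]
This gives the uniqueness, (\ref{lip}) and the assertion on critical points. For the last assertion, apply Proposition \ref{key} to $z=(\beta^k(w),w)$ with $w=\xi_{>k}(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $a_k=\beta^k_k$, and let $\beta^0$ be the empty vector. By (\ref{lip}), $a_k$ is non-decreasing and $1$-Lipschitz. Uniqueness of the maximizers gives
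\[
\beta^k(w)=\big(\beta^{k-1}(a_k(w),w),\,a_k(w)\big),
\]
so by induction $\HH_k=\{y:y_{\leq k}=\beta^k(y_{>k})\}$. This proves the last sentence of the theorem, and (a) follows from Corollary \ref{beta}.

(b) We may assume $s=0$ and $y=\xi(0)$. Let $\zeta=(\beta^k(\xi_{>k}),\xi_{>k})$, so that $\zeta(0)=y$. By (\ref{lip}), $\zeta_i(t)-p_{k+1}t$ is non-increasing for $i\leq k$. Hence $\zeta\in\PP(y)$, and along $\zeta$ branch $i\leq k$ pays at rate at least $p_i-p_{k+1}$. Since $R(\zeta(t))>R(\xi(t))$ whenever the two points differ, $\xi=\zeta$.

(c) By Corollary \ref{beta}, it is enough to show that $\xi(t)$ is $k$-critical. Suppose that branches $1,\dots,k$ all pay a lump sum at time $t$. If $\eps$ is smaller than each of these sums and $I\subset\{1,\dots,k\}$, adding $\eps\one_I$ to $\xi$ on $[t,t+h)$ gives a path in $\PP(y)$. Letting $h\to0$ we get $R(\xi(t)+\eps\one_I)\leq R(\xi(t))$, as required.

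Suppose next that, for a set of times $t$ of positive measure, $p_i-\xi_i'(t)>0$ for all $i\leq k$ and $\xi(t)$ is not $k$-critical. Then there are a non-empty $I\subset\{1,\dots,k\}$, a number $\gamma>0$ and a set $A$ of positive Lebesgue measure $|A|$ such that, for $t\in A$,
\[
p_i-\xi_i'(t)\geq\gamma\quad(i\leq k),\qquad R(\xi(t)+\eps\one_I)-R(\xi(t))\geq\gamma\eps\quad(0\leq\eps\leq\gamma).
\]
Let $s$ be a density point of $A$ and $0<h\leq1$. Adding $\gamma\,|A\cap[s,t]|\,\one_I$ to $\xi(t)$ for $t\in[s,s+h)$ gives a path $\zeta\in\PP(y)$. By (\ref{defR}), $R(x+\eps\one_I)-R(x)\geq-\rho\eps$ for every $x$. Hence
\[
J(\zeta)-J(\xi)\geq\tfrac12e^{-\rho(s+1)}\gamma^2\,\big|A\cap[s,s+h]\big|^2-\rho\gamma h\,\big|[s,s+h]\setminus A\big| .
\]
The right side is positive for small $h$, a contradiction.

(d) Fix $w\in\R_+^{n-k}$ and consider the continuous function
\[
F_w(u)=R(\beta^{k-1}(u,w),u,w)=\max_{v\in\R_+^{k-1}}R(v,u,w).
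\]
We claim that it is strictly increasing on $[0,a_k(w)]$. Otherwise there is $u<a_k(w)$ with $F_w(u+\eps)\leq F_w(u)$ for all small $\eps>0$. The point $(\beta^{k-1}(u,w),u,w)$ is then $k$-critical, which contradicts Corollary \ref{beta}.

Assume again that $s=0$ and $y=\xi(0)\in\HH_{k-1}$. Put
\[
u(t)=\min\{y_k+p_kt,\ a_k(\xi_{>k}(t))\},\qquad\zeta=\big(\beta^{k-1}(u,\xi_{>k}),u,\xi_{>k}\big).
\]
By (a), $\xi_k\leq u$ and $\zeta(0)=y$. By (\ref{lip}), $\zeta\in\PP(y)$. With $w=\xi_{>k}(t)$ we have
\[
R(\zeta(t))=F_w(u(t))\geq F_w(\xi_k(t))\geq R(\xi(t)),
\]
and the first inequality is strict if $\xi_k(t)<u(t)$. So $\xi_k=u$.

For a general $y$, this gives the formula for $\xi_1$ when $\xi_1(0)=y_1$. When $\xi_1(0)<y_1$, (c) and (b) give $\xi_1(t)=a_1(\xi_{>1}(t))\leq y_1+p_1t$, and the formula holds again.

(e) The point $y^*$ is the unique maximizer of $R$. So $\xi\equiv y^*$ if $y\geq y^*$, and Proposition \ref{key} with $k=n$ gives $\xi\leq y^*$ and the formula for $V$. On $\{y_n=0\}$ we have $R(y)=c-\rho\,b\cdot y$, so $0\in\HH_{n-1}$. By (b) and (d), the path $\underline\xi^0$ stays in $\HH_{n-1}$ and its last coordinate is $\min\{p_nt,a_n\}$. Hence $\underline\xi^0(t)=y^*$ for $t\geq a_n/p_n$. By Lemma \ref{paths}, $\xi\geq\underline\xi^y\geq\underline\xi^0$, and the proof is complete.
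\end{proof}

\begin{remark}
We have no closed formula for the barriers. However, for $\varphi\in\mathcal S$ the iterates $\mathcal T^j\varphi$ from the proof of Proposition \ref{reduction} converge uniformly to $\Phi$. By (\ref{boundsR}) and the uniqueness in Corollary \ref{beta}, any maximizers of $R_{\mathcal T^j\varphi}(\cdot,w)$ converge to $\beta^k(w)$.
\end{remark}

\section{Strategies of barrier type need not be optimal for $n\geq3$}\label{sec:counter}

In this section the claims are exponential. We choose the units of time and money so that $\lambda=1$ and $EU=1$, and we take $q\leq1$. The safety loadings of the branches are $\eta_i=p_i-1$, and that of the company is $\overline\eta=c-1$.

\begin{theorem}\label{counter}
Let $n\geq3$ and let the claims be exponential.
\begin{enumerate}
\item[(i)] Suppose that $\eta_1>\dots>\eta_{n-1}>0>\eta_n$ and $0<\eta_1\overline\eta<b_n|\eta_n|$. Then, for all sufficiently small $q$, no optimal strategy is of barrier type.
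\item[(ii)] There are proportions $b$, a discount rate $q$ and loadings $\eta_1>\dots>\eta_n>0$ for which no optimal strategy is of barrier type.
\end{enumerate}
\end{theorem}

The reason is an economy of scale. When the first branch is close to ruin, the surplus of the others is at risk. A reserve in the last branch is useful only if the intermediate branches hold reserves too, and a large reserve needs proportionally less of this support than a moderate one.

\subsection{Preliminary estimates}

\begin{lemma}\label{criterion}
Suppose that, for some $v\in\R_+^{n-1}$ and $s_0<s_1$, we have $\overline\xi^{(v,s_0)}_n(0)<s_0$ and $\Phi(v,s_0)<\Phi(v,s_1)$. Then no optimal strategy is of barrier type.
\end{lemma}

\begin{proof}
From $(v,s_0)$, every optimal path starts with a lump sum of branch $n$. Let $s>s_0$ be the smallest number with $\Phi(v,s)=\Phi(v,s_1)$. An optimal path $\xi$ from $(v,s)$ belongs to $\PP(v,\xi_n(0))$, so $\Phi(v,\xi_n(0))=\Phi(v,s)$ and $\xi_n(0)=s$. The result follows from Proposition \ref{reduction}.
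\end{proof}

Let $\vartheta$ be the ruin time of $x+(1+\eta)t-S(t)$, where $x\geq0$ and $\eta>0$. We use the classical formula (see \cite{AA})
\begin{equation}
E[e^{-\alpha\vartheta};\vartheta<\infty]=(1-\gamma)e^{-\gamma x}\qquad(\alpha\geq0), \label{laplace}
\end{equation}
where $\gamma\in(0,1)$ solves $\gamma^2/(1-\gamma)=\eta\gamma+\alpha$. As $\gamma\leq\eta+\sqrt\alpha$, for $\alpha>0$ it implies
\begin{equation}
E\int_0^\vartheta e^{-\alpha t}dt\leq\frac{\eta+\sqrt\alpha}{\alpha}\,(1+x). \label{annuity}
\end{equation}

Given $z_0>0$, put $r=\eta_1/p_1$ and $\Lambda=e^{-z_0}/\eta_1$. Define $W(z)=-1$ for $z<0$, and
\[
W(z)=\Lambda\big(1-e^{-r(z-z_0)^+}\big),\qquad\omega(z)=r\Lambda e^{-r(z-z_0)^+}\qquad\text{for }z\geq0 .
\]
Direct integration shows that $EW(z-U)$ equals $-e^{-z}$ on $[0,z_0]$ and $\Lambda(1-p_1e^{-r(z-z_0)})$ on $[z_0,\infty)$. Hence, with $W'$ the right derivative,
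\begin{equation}
EW(z-U)\leq W(z)-p_1\omega(z),\qquad0\leq W'(z)\leq\omega(z)\qquad(z\geq0). \label{Wineq}
\end{equation}

For $D\in\Pi_y$, let $\Gamma=-m(Y(\tau))$ if $\tau<\infty$, and $\Gamma=0$ otherwise. By lack of memory, $E\Gamma\leq1$. Let $X(t)=m(y)+p_1t-S(t)$, so that $X\geq m(Y)$.

\begin{lemma}\label{dynkin}
Let $D\in\Pi_y$, let $\sigma\leq\tau$ be a stopping time with finite mean, and let $\theta$ be a probability vector. Put $\psi(z)=(\theta\cdot p)W(z)-E[UW(z-U)]$. Then
\begin{gather}
E[b\cdot D(\sigma)]=b\cdot y+\overline\eta\,E\sigma-E[b\cdot Y(\sigma)], \label{wald}\\
E[(\theta\cdot Y(\sigma))W(X(\sigma))]\leq(\theta\cdot y)W(m(y))+E\int_0^\sigma\psi(X(t))\,dt. \label{dyn}
\end{gather}
\end{lemma}

\begin{proof}
The first formula is Wald's identity. Let $B=\theta\cdot Y$. Before $\tau$, the processes $B$, $X$ and $W(X)$ are non-negative, so dividends can only decrease $BW(X)$. Apart from the dividends, the drift of $BW(X)$, jumps included, at a time when $X=z$ is
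\[
B\big(p_1W'(z)+EW(z-U)-W(z)\big)+\psi(z)\leq\psi(z),
\]
by (\ref{Wineq}). This gives (\ref{dyn}) for $\sigma\wedge t$. We let $t\to\infty$, using that $W$ and $\psi$ are bounded and $|B(\sigma\wedge t)|\leq\theta\cdot y+p_1\sigma+S(\sigma)$.
\end{proof}

Finally, (\ref{defR}) gives
\begin{equation}
R(x)\leq c-e^{-m(x)}\,b\cdot x+E[\Phi(x-U\one);U\leq m(x)]. \label{Rupper}
\end{equation}

\subsection{The case $\eta_n<0$}

\begin{proof}[Proof of Theorem \ref{counter}(i)]
Define $z_0>0$ by $e^{-z_0}=\eta_1\overline\eta/(b_n|\eta_n|)$, so that $\overline\eta+b_n\eta_n\Lambda=0$. The constants $C$, $C_0$, $N$ and $s_0$ below do not depend on $y$, on the strategy or on $q\leq1$.

\emph{Step 1.} We show that
\begin{equation}
\Phi(y)\leq C_0+b_ny_nW(m(y)). \label{crude}
\end{equation}
Let $\sigma=\tau\wedge t$. Then
\[
-b\cdot Y(\sigma)\leq b_nY_n(\sigma)W(X(\sigma))+(1+\Lambda)\Gamma .
\]
This is clear if $\sigma<\tau$. If $\sigma=\tau$, it follows from $Y(\tau)+\Gamma\one\geq0$ and $-1\leq W\leq\Lambda$, which give $-b\cdot Y(\tau)\leq\Gamma+b_n(Y_n(\tau)+\Gamma)W(X(\tau))$. Take $\theta=\one_{\{n\}}$ in Lemma \ref{dynkin}. Since $\Lambda-W(z)\leq Ce^{-rz/2}$ on $\R$,
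\[
\overline\eta+b_n\psi(z)\leq b_nE[U(\Lambda-W(z-U))]\leq Ce^{-rz/2}.
\]
Moreover $Ee^{-rX(t)/2}\leq e^{-\gamma t}$ with $\gamma=\frac r2\big(p_1-\frac1{1-r/2}\big)>0$. So (\ref{wald}) and (\ref{dyn}) give $E[b\cdot D(\sigma)]\leq b\cdot y+b_ny_nW(m(y))+C_0$. Letting $t\to\infty$ we obtain (\ref{crude}).

\emph{Step 2.} Let $\xi=\overline\xi^y$, $x=\xi(0)$ and $Z(t)=m(\xi(t))$. By Lemma \ref{paths}, $x\leq\xi(t)\leq x+pt$ and $0\leq Z'\leq p_1$. Since $n\geq3$, we have $b\cdot\xi\geq b_2\xi_2+b_n\xi_n$. So (\ref{Rupper}), (\ref{crude}) and (\ref{Wineq}) give
\begin{align*}
R(\xi(t))&\leq C-b_2\xi_2(t)e^{-Z(t)}+b_n\xi_n(t)EW(Z(t)-U)\\
&\leq C(1+t)-b_2x_2e^{-m(x)-p_1t}+b_nx_n\big(W(Z(t))-p_1\omega(Z(t))\big).
\end{align*}
Almost everywhere, $W(Z)-p_1\omega(Z)\leq\rho W(Z)-(W\circ Z)'-(p_1-Z')\omega(Z)$. We multiply by $e^{-\rho t}$ and integrate. As $J(\xi)\geq0$ and $1\leq\rho\leq2$, we get
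\begin{equation}
\frac{b_2x_2e^{-m(x)}}{2+p_1}+b_nx_n\int_0^\infty e^{-2t}(p_1-Z')\,\omega(Z)\,dt\leq C+b_nx_nW(m(x)). \label{slack}
\end{equation}
Suppose that $m(x)\leq z_0+1$ and $x_nW(m(x))\leq1$. The first term of (\ref{slack}) shows that $x_2\leq N$ for a constant $N$. Let $T=(N+1)/(p_1-p_2)$. On $[0,T]$ we have $Z\leq\xi_2\leq N+p_2T$, so
\[
\int_0^T(p_1-Z')\,dt\geq1\qquad\text{and}\qquad\omega(Z)\geq\omega(N+p_2T)>0 .
\]
The second term of (\ref{slack}) now shows that $x_n<s_0$ for a constant $s_0$.

Fix $z\in(z_0,z_0+1]$ with $s_0W(z)\leq1$. Since $x\leq y$, we have proved that
\begin{equation}
\overline\xi^y_n(0)<s_0\quad\text{and}\quad\Phi(y)\leq C_0+1\qquad\text{if }y_1=z,\ y_n=s_0 . \label{dump}
\end{equation}

\emph{Step 3.} Let $y(s)=(z,\sqrt s,\dots,\sqrt s,s)$ with $s$ large, so that $X(0)=z$. Let $\sigma$ be the first time at which $X<z_0$, and put $T=(1-\eps)s/|\eta_n|$ with $0<\eps<1$. Consider the strategy which pays only once: at time $\sigma\wedge T$ it pays out the whole surplus, if ruin has not occurred. Call the amount paid $A_s$.

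By the law of large numbers, almost surely for all large $s$, none of the branches $2,\dots,n$ would be ruined by time $T$ without dividends. So, as $s\to\infty$, $A_s/s$ tends to $b_n(1+(1-\eps)\Lambda)$ on $\{\sigma=\infty\}$, to $b_n$ on $\{\sigma<\infty,\,X(\sigma)\geq0\}$, and to $0$ otherwise. By (\ref{laplace}) and lack of memory, $\{\sigma<\infty\}$ has probability $e^{-r(z-z_0)}/p_1$, and given this event $X(\sigma)<0$ has probability $e^{-z_0}=\eta_1\Lambda$. The mean of the limit is therefore at least $b_n(1+W(z)-\eps\Lambda)$.

Take $\eps<W(z)/\Lambda$. Fatou's lemma gives $EA_s-b\cdot y(s)\to\infty$. Fix $s_1>s_0$ for which this difference exceeds $C_0+2$. The payment is made by time $T$, so $\Phi(y(s_1))>C_0+1$ for all small $q$. By (\ref{dump}), Lemma \ref{criterion} applies with $v=(z,\sqrt{s_1},\dots,\sqrt{s_1})$.
\end{proof}

\subsection{The case of positive loadings}

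\begin{proof}[Proof of Theorem \ref{counter}(ii)]
We make no attempt to obtain realistic constants. Let $\kappa=2^{21}$, $\eta_1=1/(1024\,e\,\kappa)$ and $z_0=1$, so that $\Lambda=1024\kappa$. For small $\eps>0$, take
\[
2\eps\geq\eta_2>\dots>\eta_{n-1}\geq\eps,\quad\eta_n=\eps^2,\quad b_1=\eps,\quad b_n=1/\kappa,\quad q=(\eps/\kappa)^2,
\]
and let $b_2,\dots,b_{n-1}$ be equal. Their sum is at least $1/2$, and $\overline\eta\leq3\eps$. The constants $C$, $C_0$, $H$ and $s_0$ below do not depend on $\eps$, on $y$ or on the strategy.

\emph{Step 1.} We show that
\begin{equation}
\Phi(y)\leq\tfrac12\Lambda(1+b\cdot y)\qquad\text{if }y_n\leq2/\eps . \label{small}
\end{equation}
Let $x=\min_{i\geq2}y_i\leq2\,b\cdot y$ and $Z(t)=x+(1+2\eps)t-S(t)$. The ruin time $\vartheta$ of $Z$ satisfies $\vartheta\geq\tau$. Put $T=\eps^{-2}$. By (\ref{annuity}) with $\alpha=1/T$, we have $E(\vartheta\wedge T)\leq9(1+x)/\eps$. Since the mean deficit at ruin is one,
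\[
E[1+Z(T);\vartheta>T]=1+x+2\eps E(\vartheta\wedge T)\leq19(1+x).
\]
The uncontrolled surplus of branch $n$ at time $T$ is at most $Z(T)+1$. We apply (\ref{annuity}) to this branch from time $T$ on, with $\alpha=q$ and $\eps\leq1/\kappa$, and obtain
\[
E\int_0^\tau e^{-qt}dt\leq\frac{9(1+x)}{\eps}+\frac{2\kappa}{\eps}E[2+Z(T);\vartheta>T]\leq\frac{85\kappa(1+x)}{\eps}.
\]
Integration by parts gives
\[
V_D(y)-b\cdot y=E\int_0^\tau e^{-qt}(\overline\eta-q\,b\cdot Y(t))\,dt-E[e^{-q\tau}b\cdot Y(\tau);\tau<\infty],
\]
which is at most $255\kappa(1+x)+E\Gamma\leq256\kappa(1+x)$. This proves (\ref{small}).

\emph{Step 2.} We show that
\begin{equation}
\Phi(y)\leq C_0\qquad\text{if }y_1\leq1,\ y_n\leq1/\eps . \label{bounded}
\end{equation}
Define $H>1$ by $W(H)=\Lambda/2$. Let $\sigma$ be the minimum of $\tau$ and the first time at which $X=H$. It does not exceed the exit time of $X$ from $[0,H)$, so $E\sigma\leq C$. We claim that, for small $\eps$,
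\[
V(Y(\sigma))-b\cdot Y(\sigma)\leq(b\cdot Y(\sigma))W(X(\sigma))+\tfrac12\Lambda+(1+\Lambda)\Gamma .
\]
If $\sigma<\tau$, this follows from (\ref{small}), because $Y_n(\sigma)\leq y_n+H\leq2/\eps$. If $\sigma=\tau$, it follows from $(b\cdot Y(\tau)+\Gamma)(1+W(X(\tau)))\geq0$. By the strong Markov property, $V_D(y)\leq E[b\cdot D(\sigma)+V(Y(\sigma))]$. We apply Lemma \ref{dynkin} with $\theta=b$. Since $W(m(y))=0$ and $\psi\leq C$, we get (\ref{bounded}).

\emph{Step 3.} Let $y_1=0$, $y_n\leq1/\eps-1$ and $\xi=\overline\xi^y$. For $t\leq1/2$, the bound (\ref{bounded}) holds at $\xi(t)$ and at all points of $\R^n_+$ below it. By (\ref{Rupper}) and the monotonicity of $\xi$, we have $R(\xi(t))\leq C-e^{-1}b\cdot\xi(0)$ for these $t$. Hence
\[
0\leq\Phi(y)=\int_0^{1/2}e^{-\rho t}R(\xi(t))\,dt+e^{-\rho/2}\Phi(\xi(\tfrac12))\leq C-\frac{b\cdot\xi(0)}{2e^2}.
\]
So $\xi_n(0)<s_0$ for a constant $s_0$. We take $\eps$ so small that $s_0\leq1/\eps-1$ and $C_0<1/\eps$.

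\emph{Step 4.} Let $v=(0,3/\eps,\dots,3/\eps)$ and $s_1=2\kappa/\eps=2/\sqrt q$, so that $b\cdot(v,s_1)\leq5/\eps$. From $(v,s_1)$, let the branches $2,\dots,n-1$ pay at the constant rate $\eps/2$, and let the other two pay nothing. There is no ruin in $[0,1/q]$ on the intersection of the events
\begin{gather*}
\{S(t)\leq p_1t\text{ for all }t\},\qquad\{S(t)\leq3/\eps+(1+\eps/2)t\text{ for all }t\},\\
\{S(t)\leq s_1+t\text{ for all }t\leq1/q\}.
\end{gather*}
By (\ref{laplace}), the first two have probability at least $\eta_1/2$ and $1/2$ respectively. By Kolmogorov's inequality, the third has probability at least $1/2$. All three are preserved when claims are removed, and such events of a Poisson process are positively correlated (the Harris--FKG inequality, see \cite[Theorem 20.4]{LP}). Therefore
\[
V(v,s_1)\geq\frac{\eta_1}{8}\cdot\frac{\eps}{4}\cdot\frac1{2q}=\frac{\kappa}{2^{16}e\,\eps}\geq\frac6\eps .
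\]
Thus $\Phi(v,s_1)\geq1/\eps>C_0\geq\Phi(v,s_0)$. By Step 3, Lemma \ref{criterion} applies.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Example 1.}

Let $\Gb(x)=e^{-\mu x}$, with $n$ and $\lambda$ arbitrary. As in \cite[Section 2]{AMP}, we compare the branches with the company obtained by merging them at no cost. This is the case $n=1$ with premium rate $c$; let $V_M$ be its optimal value function and $a_M$ its barrier.

\begin{corollary}
If $\lambda\mu c\leq\rho^2$, then $y^*=0$ and $V(y)=b\cdot y+c/\rho$. Otherwise $m(y^*)>0$ and
\[
V(y^*)=\frac1q\Big(c-\frac\rho\mu\Big),
\]
however the claims and the total premium are divided. In both cases,
\[
V_M(b\cdot y)-V(y)=b\cdot y^*-a_M\geq0\qquad\text{for }y\geq y^* .
\]
\end{corollary}

\begin{proof}
For $t\geq-m(y^*)$ let $K(t)=EV(y^*+(t-U)\one)$. Then $K'(t)=\mu(V(y^*+t\one)-K(t))$. The constant path is optimal from $y^*$, so $\rho V(y^*)=c+\lambda K(0)$. Hence the derivative of $R(y^*+t\one)$ at $t=0$ (from the right if $m(y^*)=0$) is $\mu(c-qV(y^*))-\rho$. It is non-positive, and it vanishes if $m(y^*)>0$.

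If $y^*=0$, then $V(y^*)=c/\rho$, and we get $\lambda\mu c\leq\rho^2$. If $y^*\neq0$, then $m(y^*)>0$, because $R<R(0)$ on the rest of the boundary of $\R_+^n$. We get the formula for $V(y^*)$, and $V(y^*)>c/\rho$ gives $\lambda\mu c>\rho^2$.

The same applies to the merged company, so $V_M(a_M)=V(y^*)$. The merged company can pay the total dividends of the branches and is not ruined earlier, so $V(y^*)\leq V_M(b\cdot y^*)$. Hence $a_M\leq b\cdot y^*$, and Theorem \ref{main}(e) gives the last formula.
\end{proof}

Above the target, the value of a merger is thus exactly the capital that it releases. For the data of \cite[Section 6.1]{AMP}, namely $c=3$, $\lambda=1$, $\mu=0.6$ and $q=0.05$, we get $V(y^*)=25$, and the classical formula for the barrier gives $a_M\approx10.90$. The target found numerically there is $(5.4,6.36)$ in monetary units, so the merger is worth about $0.86$.

\subsection{Example 2.}

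Let three branches share exponential claims equally, with safety loadings of $20\%$, $10\%$ and $-10\%$. Then $\eta_1\overline\eta=1/75<1/30=b_3|\eta_3|$, so Theorems \ref{main} and \ref{counter}(i) both apply for small $q$. Starting from the origin, and as long as no claim arrives, the first two branches pay just enough to keep the surplus on the curve $\HH_2$. The third pays nothing until the target is reached, at time $a_3/p_3$. On the other hand, by the proof of Theorem \ref{counter}(i), there are surpluses of the first two branches, with $y_1$ slightly above $\log(5/2)$ mean claims, at which the third must make an immediate payment from a moderate reserve but must keep a larger one.

\end{document}
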